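\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\ex}{{\mathbb{E}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\Reals}{{\mathbb{R}}}
\newcommand{\Ints}{{\mathbb{Z}}}
\newcommand{\cU}{{\mathcal{U}}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf
A Short Proof of Mean-Field Limits for Time-Varying Epidemic-Like Stochastic Processes and Their Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Mean-field limits justify replacing a large epidemic-like stochastic process by a differential equation, both for prediction and for control.
We give a short proof of the almost sure limit theorem of Lu, Squillante and Wu for time-varying rates, assuming a locally Lipschitz drift and a local first-moment bound on the jumps that is integrable in time.
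One inequality bounds the noise from all jump directions, at all times, by a scalar random walk, so the ordinary strong law of large numbers is the only probabilistic limit theorem needed.
The same bound gives convergence of finite-horizon optimal costs when the limiting trajectories stay in a compact set, the costs are bounded and continuous in the state, and the assumptions hold uniformly in the action.
Integrability in time, continuity of the costs and uniformity in the action are not written in the original statements, and examples show that none can simply be omitted.
\end{abstract}

\section{Introduction}
The approximation of large random populations by differential equations has had a rigorous basis since the work of Kurtz~\cite{Kur70}, and it is now routine in the study of epidemics, chemical reactions and networks~\cite{DarNor08,EthKur86}.
In many applications the transition rates change over time, either on their own or because a controller changes them.
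Lu, Squillante and Wu~\cite[\S III]{LSW} state two main limit theorems for this setting, with proofs in~\cite[Theorems~2.1, 2.2]{LSWlong}.
The first says that the scaled process converges almost surely (a.s.), uniformly on bounded time intervals, to a nonautonomous dynamical system.
The second says that the optimal costs converge, and that an optimal control of the limit is asymptotically optimal for the process.

The simplest proof of the first theorem known to us is that of Ethier and Kurtz~\cite[Chapter~11, Theorem~2.1]{EthKur86}, which~\cite{LSWlong} adapts to time-varying rates.
It applies a uniform law of large numbers to the Poisson process of each jump direction.
To sum over the directions, it introduces a random majorizing series that depends on the population size, applies another law of large numbers to that series, and deduces that limit and sum can be exchanged.
A localization argument and Gronwall's inequality complete the proof.
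Other short arguments reach different conclusions.
The moment methods of Armbruster and Beck~\cite{ArmBec15} and Armbruster~\cite{Arm16} give mean-square convergence on bounded state spaces.
The martingale methods of Darling and Norris~\cite{DarNor08} and, in discrete time, Warnke~\cite{War19} give error probabilities under stronger conditions on the jumps.
For the control problem, Gast, Gaujal and Le~Boudec~\cite{GGL12} couple a discrete-time process to the differential equation driven by its realized actions, and this idea is also used in~\cite{LSWlong}.
Related results have been obtained from Kurtz's theorem~\cite{ZHK15}, from Hamilton--Jacobi--Bellman equations~\cite{Cec21}, and from compactness of relaxed controls~\cite{BauHof23}.

We prove both theorems by summing over the jump directions \emph{before} taking any limit.
This gives inequality~\eqref{eq:key} below, which bounds the total noise by a random walk with integrable steps.
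One application of the scalar strong law then replaces the uniform law, the second law of large numbers, and the exchange of limit and random sum.
A single first-crossing argument does the work of both localization and Gronwall's inequality.
We allow infinitely many jump directions and unbounded state spaces, and we use no martingale or maximal inequality.

The contribution is this simplification, and its ingredients are classical.
The Poisson representation and the reduction to the quantity $\epsilon_n$ below are from~\cite{EthKur86}.
Inequality~\eqref{eq:key} combines the monotone interpolation familiar from the Glivenko--Cantelli theorem with the blocking used in the easy half of the subadditive ergodic theorem~\cite{Kin68}; we know of no earlier use of it for this theorem.
First-crossing arguments are standard for differential inequalities, and close relatives appear in~\cite{DarNor08,War19}.
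The passage from trajectories to optimal costs is the coupling of~\cite{GGL12}.

Our conclusions are those of~\cite{LSW}, but our hypotheses are not literally the printed ones, because the printed statements admit counterexamples.
In the first theorem we require the bound on the rates to be integrable in time, rather than finite at each time.
In the second we require the costs to be continuous as well as bounded, and we specify the conditions on the controls, which~\cite{LSW} leaves open.
The conditions on the dynamics all hold for the epidemic model of~\cite{LSW}.

The remaining sections are arranged as follows.
\S\ref{sec:model} defines the processes and the control problem.
\S\ref{sec:limits} contains the two theorems and their complete proofs.
\S\ref{sec:examples} compares the hypotheses with those of~\cite{LSW} and gives the counterexamples.

\section{Time-Varying Population Processes}
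\label{sec:model}

\subsection{Mathematical Model}
Fix a horizon $T<\infty$ and a set $\Omega\subset\Reals^d$ that is open or closed (\S\ref{sec:domain} removes this restriction for rates continuous in time).
For $\ell\in\Ints^d\setminus\{0\}$, let $\beta_{\ell,t}(x)\ge0$ be Borel in $(t,x)\in[0,T]\times\Omega$, and suppose that the drift
\[
F_t(x):=\sum_\ell \ell\,\beta_{\ell,t}(x)
\]
converges absolutely.
The density $Z_n$ of a population of size $n$ is a right-continuous process in $\Omega$ that jumps from $x$ to $x+\ell/n$ at rate $n\beta_{\ell,t}(x)$.
As in~\cite{LSW}, we assume that it is realized as a solution of
\begin{align}
Z_n(t)=Z_n(0)&+\sum_\ell\frac{\ell}{n}\,
\bar W_\ell\Big(n\int_0^t\beta_{\ell,s}(Z_n(s))\,ds\Big)\nonumber\\
&+\int_0^tF_s(Z_n(s))\,ds. \label{eq:rep}
\end{align}
Here the $W_\ell$ are independent unit-rate Poisson processes, the same for every $n$, and $\bar W_\ell(v):=W_\ell(v)-v$.
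The limiting dynamical system is
\begin{equation}
Z(t)=z+\int_0^tF_s(Z(s))\,ds. \label{eq:ode}
\end{equation}

We use two hypotheses, each required for every compact $K\subset\Omega$.

\smallskip\noindent
\textbf{(H1)} There are measurable functions $\bar\beta_\ell$ such that $\beta_{\ell,t}(x)\le\bar\beta_\ell(t)$ for $x\in K$, $t\le T$, and
\[
\sum_\ell|\ell|\int_0^T\bar\beta_\ell(t)\,dt<\infty .
\]

\noindent
\textbf{(H2)} There is $M\ge0$ such that $|F_t(x)-F_t(y)|\le M|x-y|$ for $x,y\in K$, $t\le T$.
\smallskip

In the epidemic model, $\Omega=\{(x,y)\in[0,1]^2:x+y=1\}$ records the non-infected and infected fractions.
There are two jump directions, with $\beta_{(-1,1),t}(x,y)=\lambda(t)xy$ and $\beta_{(1,-1),t}(x,y)=\mu(t)y$.
Both hypotheses hold whenever $\lambda$ and $\mu$ are bounded on $[0,T]$, and in particular when they are continuous.

\subsection{Optimal Control Problem}
Now let the rates $\beta_{\ell,t}(x,a)$, and hence the drift $F_t(x,a)$, also depend on an action $a$ in a measurable space $A$.
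All rates, costs and processes are taken to be jointly measurable.
Let $\cU$ be a nonempty class of measurable maps $u:[0,T]\to A$, for instance all of them.
The cost of a path $x(\cdot)$ under $u$ is
\[
C(x,u):=\int_0^Tc_1(x(t),u(t))\,dt+c_2(x(T)).
\]
Write $Z^u$ for the solution of~\eqref{eq:ode} with drift $F_s(\cdot,u(s))$, and set
\[
J(u):=C(Z^u,u),\qquad J^*:=\inf_{u\in\cU}J(u).
\]

Fix deterministic initial states $Z_n(0)\to z$.
A \emph{policy} for the $n$th system is a random control $u_n$ with paths in $\cU$, together with a process $Z_n$ satisfying~\eqref{eq:rep} for the rates $\beta_{\ell,s}(\cdot,u_n(s))$.
The admissible policies may be any class that contains each deterministic $u\in\cU$, such as the class of nonanticipating policies.
Taking the infimum over that class, set
\[
\hat J_n(u_n):=\ex\,C(Z_n,u_n),\qquad
\hat J_n^*:=\inf_{u_n}\hat J_n(u_n).
\]
For this problem we use two further hypotheses.

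\smallskip\noindent
\textbf{(H3)} The trajectories $Z^u$, $u\in\cU$, exist on $[0,T]$ and lie in a common compact set $\Gamma\subset\Omega$.

\smallskip\noindent
\textbf{(H4)} The costs $c_1,c_2$ are bounded, $c_2$ is continuous, and the family $\{c_1(\cdot,a):a\in A\}$ is equicontinuous.

\section{Mean-Field Limits}
\label{sec:limits}

\subsection{Uncontrolled Processes}
The plan is to bound the noise in~\eqref{eq:rep} for all possible values of the Poisson clocks, and then to show deterministically that small noise forces a small error.
We quote only Kolmogorov's strong law (see, e.g.,~\cite{Ete81}): if $\xi_1,\xi_2,\ldots$ are independent, identically distributed (i.i.d.) and integrable real random variables, then $(\xi_1+\cdots+\xi_N)/N\to\ex\,\xi_1$ a.s.

\begin{theorem}\label{thm:limit}
Assume (H1) and (H2).
Let $Z_n$ satisfy~\eqref{eq:rep} with $Z_n(0)\to z$ a.s., and let $Z:[0,T]\to\Omega$ solve~\eqref{eq:ode}.
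Then
\[
\lim_{n\to\infty}\ \sup_{t\le T}|Z_n(t)-Z(t)|=0\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Let $\Gamma\subset\Omega$ be a compact set containing $Z([0,T])$, and choose $r>0$ so that $K:=\{x\in\Omega:\dist(x,\Gamma)\le r\}$ is compact.
Take $\bar\beta_\ell$ and $M$ for this $K$.
Put $b_\ell:=\int_0^T\bar\beta_\ell(t)\,dt$, $B:=\sum_\ell|\ell|b_\ell<\infty$, and
\begin{align*}
\epsilon_n&:=\frac1n\sum_\ell|\ell|\sup_{0\le v\le nb_\ell}|\bar W_\ell(v)|,\\
\delta_n&:=|Z_n(0)-z|+\epsilon_n .
\end{align*}

\emph{Step 1: $\delta_n\to0$ a.s.}
Since $W_\ell$ is nondecreasing, for $(k-1)h\le v\le kh$ we have
\[
\bar W_\ell((k-1)h)-h\le\bar W_\ell(v)\le\bar W_\ell(kh)+h .
\]
Fix an integer $m\ge1$ and take $h=mb_\ell$, so that $\lceil n/m\rceil$ such intervals cover $[0,nb_\ell]$.
At each of their endpoints, $|\bar W_\ell|$ is at most the sum of its absolute increments over these intervals.
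Summing over $\ell$ gives
\begin{equation}
n\epsilon_n\le mB+\xi_1+\cdots+\xi_{\lceil n/m\rceil}, \label{eq:key}
\end{equation}
where
\[
\xi_k:=\sum_\ell|\ell|\,\big|\bar W_\ell(kmb_\ell)-\bar W_\ell((k-1)mb_\ell)\big| .
\]
The $\xi_k$ are i.i.d.
A Poisson variable of mean $v$ has variance $v$, so $\ex|\bar W_\ell(v)|\le\min\{2v,\sqrt v\}$.
In particular $\ex\,\xi_1\le2mB$, and the strong law yields, a.s.,
\[
\limsup_{n\to\infty}\epsilon_n\le\frac{\ex\,\xi_1}{m}
\le\sum_\ell|\ell|\min\big\{2b_\ell,\sqrt{b_\ell/m}\big\}.
\]
The right side is a convergent numerical series whose terms decrease to $0$ as $m\to\infty$.
Hence $\epsilon_n\to0$ and $\delta_n\to0$ a.s.

\emph{Step 2: for $0<\eta\le re^{-MT}$ and every sample path,}
\begin{equation}
\delta_n<\eta\ \Longrightarrow\ \sup_{t\le T}|Z_n(t)-Z(t)|\le\eta e^{MT}. \label{eq:det}
\end{equation}
Suppose that $\delta_n<\eta$ and that $D(t):=|Z_n(t)-Z(t)|\ge\eta e^{Mt}$ for some $t\le T$.
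By right-continuity there is a first such time $\sigma$.
For $s<\sigma$ we have $D(s)<\eta e^{Ms}\le r$, so $Z_n(s)\in K$.
At time $\sigma$, the argument of each $\bar W_\ell$ in~\eqref{eq:rep} is therefore at most $nb_\ell$.
Subtracting~\eqref{eq:ode} from~\eqref{eq:rep} and using (H2),
\begin{align*}
D(\sigma)&\le\delta_n+M\int_0^\sigma\eta e^{Ms}\,ds\\
&=\delta_n-\eta+\eta e^{M\sigma}<\eta e^{M\sigma},
\end{align*}
a contradiction.
This proves~\eqref{eq:det}.
Since $\eta$ can be arbitrarily small, Step~1 completes the proof.
\end{proof}

If the hypotheses hold for every horizon, taking $T=1,2,\ldots$ gives convergence on all bounded intervals outside one null set.
For the epidemic model with continuous rates, the infected fraction thus converges a.s.\ to the solution of $\dot Y=\lambda(t)(1-Y)Y-\mu(t)Y$.

\subsection{Controlled Processes}
Step~1 involves the rates only through the numbers $b_\ell$, and Step~2 concerns one sample path at a time.
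On a fixed sample path, a control is just another dependence of the rates on time.
The control theorem therefore needs no new probabilistic estimate.

\begin{theorem}\label{thm:control}
Assume (H1) and (H2) with $\bar\beta_\ell$ and $M$ independent of the action, and assume (H3) and (H4).
Then
\[
\lim_{n\to\infty}\hat J_n^*=J^* .
\]
If $u^*\in\cU$ attains $J^*$, then $\hat J_n(u^*)\to J^*$.
The expected cost also tends to $J^*$ when $Z_n$ satisfies~\eqref{eq:rep} under a measurable feedback rule $a=\gamma(t,x)$ with $\gamma(t,Z^{u^*}(t))=u^*(t)$, provided that $F_t^*(x):=F_t(x,\gamma(t,x))$ satisfies (H2) and that $c_1(x,\gamma(t,x))$ is continuous in $x$ for each $t$.
\end{theorem}

\begin{proof}
Define $r$, $M$ and $\delta_n$ as above, using the set $\Gamma$ of (H3).
None of them depends on the policy.
For $\delta\in[0,\infty]$, let $w(\delta)$ be the supremum of
\[
T|c_1(x,a)-c_1(y,a)|+|c_2(x')-c_2(y')|
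\]
over $a\in A$, $x,x'\in\Gamma$ and $y,y'\in\Omega$ with $|x-y|,|x'-y'|\le\delta$.
By (H4) and compactness of $\Gamma$, we have $w(\infty)<\infty$ and $w(\delta)\to0$ as $\delta\to0$.

Fix $0<\eta\le re^{-MT}$ and any policy $u_n$.
On each sample path, apply~\eqref{eq:det} with the realized rates $\beta_{\ell,s}(\cdot,u_n(s))$ and with $Z=Z^{u_n}$.
This gives
\begin{gather*}
|C(Z_n,u_n)-J(u_n)|\le R_n,\\
R_n:=w(\eta e^{MT})+w(\infty)\mathbf 1_{\{\delta_n\ge\eta\}} .
\end{gather*}
Since $J(u_n)\ge J^*$ on every sample path, $\hat J_n^*\ge J^*-\ex R_n$.
Deterministic controls are admissible, so for each $u\in\cU$,
\[
J^*-\ex R_n\le\hat J_n^*\le\hat J_n(u)\le J(u)+\ex R_n .
\]
Thus $\ex R_n$ bounds both $|\hat J_n^*-J^*|$ and $|\hat J_n(u^*)-J^*|$.
By Step~1, $\ex R_n\to w(\eta e^{MT})$, and letting $\eta\to0$ proves the first two claims.

For the last claim, the rates $\beta_{\ell,t}(x,\gamma(t,x))$ satisfy (H1) and (H2), and $Z^{u^*}$ solves~\eqref{eq:ode} with drift $F^*$.
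Theorem~\ref{thm:limit} gives $Z_n\to Z^{u^*}$ uniformly a.s., and bounded convergence gives the convergence of the expected cost.
\end{proof}

Theorem~\ref{thm:control} applies to the epidemic model with the actions $(\lambda,\mu)\in[0,\bar\lambda]\times[0,\bar\mu]$ of~\cite{LSW} and any costs satisfying (H4).
Only (H3) needs checking.
With $G(t):=\int_0^t(\lambda(s)-\mu(s))\,ds$, the limiting infected fraction is
\[
Y(t)=\frac{Y(0)e^{G(t)}}{1+Y(0)\int_0^t\lambda(s)e^{G(s)}\,ds}.
\]
It lies in $[0,1]$ because $e^{G(t)}\le1+\int_0^t\lambda(s)e^{G(s)}\,ds$, so we may take $\Gamma=\Omega$.

\section{Hypotheses and Examples}
\label{sec:examples}
This section accounts for the differences between our hypotheses and those printed in~\cite{LSW}.
The proofs above do not depend on it.

\subsection{Integrability in Time}
In place of (H1), the condition printed in~\cite{LSW} is
\begin{equation}
\sum_\ell|\ell|\sup_{x\in K}\beta_{\ell,t}(x)<\infty\quad\text{for each }t. \label{eq:printed}
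\end{equation}
The proof in~\cite{LSWlong} bounds each integrated rate by the elapsed time multiplied by a supremum of the rate.
For this the supremum must also range over earlier times.
Read in that way, \eqref{eq:printed} implies (H1), so Theorem~\ref{thm:limit} contains the result.
Read literally, \eqref{eq:printed} is insufficient, even for a two-class population with each rate continuous in $t$ and Lipschitz in $x$.

To see this, identify the state space with $\Omega=[0,1]$ and let $T=1$.
For $k\ge2$ put
\begin{gather*}
n_k:=4^k,\qquad x_k:=\tfrac12+n_k^{-1},\\
\phi_k(x):=\max\{0,\,1-n_k^2|x-x_k|\}.
\end{gather*}
Let $g_k\ge0$ be continuous, vanish outside $(\frac1{k+1},\frac1k)$, and have integral $1$.
Set $\beta_{\ell,t}(x)=g_k(t)\phi_k(x)$ for $\ell=\pm n_k/4$, and set all other rates to zero.
At most two directions are active at any time, so~\eqref{eq:printed} holds.
Also $F\equiv0$, so (H2) holds.

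The reduced denominator of $x_k$ is $n_k$, so $\phi_k$ vanishes on $n^{-1}\Ints$ when $n<n_k$.
Each $Z_n$ on this lattice therefore has only finitely many active directions.
Its jumps have size at most $\frac14$ and start within $\frac18$ of $\frac12$, so it is a well-defined chain in $[0,1]$.
Take $Z_n(0)=(\lfloor n/2\rfloor+1)/n$, so that $Z\equiv\frac12$.
The chain $Z_{n_k}$ starts at $x_k$, where $\phi_k=1$ and $\phi_j=0$ for $j\ne k$.
With probability $1-e^{-2n_k}$ it jumps before time $1$, and its first jump has size $\frac14$.
Hence
\[
\pr\Big(\sup_{t\le1}|Z_{n_k}(t)-Z(t)|\ge\tfrac18\Big)\to1,
\]
and convergence fails even in probability.

\subsection{Costs and Controls}
Boundedness of the costs, which is all that~\cite{LSW} states, does not suffice.
In the epidemic model take the single action $(\lambda,\mu)=(0,1)$, let everyone be infected initially, and let $T=1$.
Let $c_1=0$, and let $c_2$ be the indicator that the infected fraction is rational.
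Then $\hat J_n^*=1$ for all $n$, whereas $Y(1)=e^{-1}$ and $J^*=0$.

Nor does it suffice to impose (H1) for each action separately.
Take $\Omega=[0,1]$ and $A=[0,\infty)$, let $\cU$ consist of the bounded measurable controls, and let $\beta_{\pm1,t}(x,a)=ax(1-x)$.
Take $c_1=0$, $c_2(x)=x(1-x)$ and $z=\frac12$.
The drift vanishes, so $J^*=\frac14$.
Under a constant action $a$, the generator of $Z_n$ maps $c_2$ to $-(2a/n)c_2$, so the expected cost is $c_2(Z_n(0))e^{-2aT/n}$.
Letting $a\to\infty$ gives $\hat J_n^*=0$ for every $n$.

Hypothesis (H3) records the existence and uniform boundedness of trajectories, which are also used in~\cite{LSWlong}.
Some regularity of a feedback rule is needed as well: B\"auerle and H\"ofer~\cite[Remark~5.3(d), \S6.3]{BauHof23} show that a discontinuous optimal feedback rule of the limit need not be asymptotically optimal.

\subsection{General State Spaces}
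\label{sec:domain}
No condition on $\Omega$ is stated in~\cite{LSW}, where the rates are continuous in $t$.
For such rates our theorems hold for every $\Omega$.
The proofs need only the bounds in (H1) and (H2) on one of the sets $K_j:=\{x\in\Omega:\dist(x,\Gamma)\le1/j\}$, whether or not it is compact.
These bounds follow from the fact that $\Gamma\cup\bigcup_jS_j$ is compact for any finite sets $S_j\subset K_j$.

Indeed, if the Lipschitz bound failed on every $K_j$, we could take for $S_j$ a pair of points with a difference quotient above $j$, contradicting (H2).
For the rates, put
\[
I(S):=\sum_\ell|\ell|\int_0^T\sup_{x\in S,\,a\in A}\beta_{\ell,t}(x,a)\,dt,
\]
omitting $a$ in the uncontrolled case.
Since $C[0,T]$ is separable, each supremum can be taken over a countable subfamily that does not depend on $t$.
It is thus measurable, and by monotone convergence $I(S)$ is the supremum of $I$ over the finite subsets of $S$.
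If $I(K_j)=\infty$ for every $j$, we could choose $S_j$ with $I(S_j)>j$, contradicting (H1).
Both bounds therefore hold on $K_j$ for all large $j$.
A feedback rule inherits the bound on the rates, and the Lipschitz argument applies unchanged to $F^*$.

\end{document}
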